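# When Mixing Robust Aggregators Destroys Robustness: Tight Thresholds and the Value of Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

MixTailor defends distributed SGD by secretly drawing a new robust aggregation rule at every iteration. Its pool contains Krum and the geometric median in several $\ell_p$ norms. We ask whether such a mixture can be less robust than every rule in it, and show that it can, by a factor polynomial in the dimension $d$. On a class of strongly convex problems with multiplicative gradient noise, each rule alone converges under every attack at a noise level independent of $d$. A mixture whose extreme exponents are $p<q$ tolerates only $\Theta(d^{-(1/p-1/q)/2})$. It fails already on $F(w)=\frac12\|w\|_2^2$ with iid workers. For Krum with an arbitrary distribution of the exponent, we determine the threshold up to constants, both when the draw is secret and when it is announced. Secrecy gains at most a factor $O(\log d)$, and this is attained. We also characterize finite pools of Krum rules in arbitrary norms, and show how slowly a server must switch rules to remain safe.

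## 1 Introduction

A server that trains a model on gradients from untrusted workers must aggregate them robustly. An adversary who knows the aggregation rule can design its messages to defeat it (Fang et al., 2020; Xie et al., 2020). Ramezani-Kebrya et al. (2022) therefore proposed MixTailor, which draws the rule from a pool after the gradients arrive. They generalize Krum to $\ell_p$ norms and fill the pool with rules whose exponents range from 1 to 16. The rationale is that rules with different weaknesses cover for one another. In their experiments, the mixture always does better than its worst member.

For a single iteration this is natural, since the expected error of a mixture is the average of its members' errors. Over many iterations, however, an error admitted by one rule changes the model, and hence changes what the next rule will admit. This raises the following question.

> If every rule in the pool converges under every attack, must the mixture converge?

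The answer is no. A rule that measures distance in $\ell_1$ lets the adversary turn a spread-out error into a large error in one coordinate. A rule that uses $\ell_{16}$ lets it do the reverse. Each rule alone blocks one half of this cycle, while the mixture admits both halves. The adversary does not need to predict the draw.

### 1.1 Summary of contributions

- We show that mixing rules with extreme exponents $p<q$ lowers the tolerable noise level from $\Theta(1)$ to $\Theta(d^{-(1/p-1/q)/2})$. Adding coordinate-wise rules to the pool does not change this exponent (Theorem 1).
- For Krum with a random exponent $P$ that is announced, the threshold is of order $(\mathbb E[d^{1/P}]\,\mathbb E[d^{-1/P}])^{-1/2}$. If $P$ is secret, the two expectations become weak-$L^1$ quasi-norms. This determines the value of secrecy (Theorem 2 and Corollary 1).
- For a finite pool of Krum rules in arbitrary norms, the loss is governed by how well one norm can approximate all of them (Theorem 3).
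- Alternating between two rules becomes safe when each is held for a total step size of order $\log d$, and this order is tight (Proposition 1).

### 1.2 Related work

**Randomized defenses.** Xie et al. (2024) select among aggregation rules by a game-theoretic simulation. Nabavirazavi et al. (2024) also propose switching and mixing rules. Dbouk and Shanbhag (2022) attack randomized ensembles at test time. We know of no earlier result showing that mixing robust aggregators destroys convergence, or quantifying the loss.

**Robust aggregation.** Robustness coefficients (Allouah et al., 2023; Bareilles et al., 2026) bound the Euclidean error of one aggregation. Such bounds are preserved by mixing, as is the resilience condition in Definition 1 of Ramezani-Kebrya et al. (2022). They therefore cannot show that a mixture is worse than its members, and our results do not contradict them.

**Attacks.** El Mhamdi et al. (2018) showed that distance-based rules admit a large perturbation of one coordinate or, for $\ell_\infty$, a perturbation of all coordinates. Our two basic moves come from their work. The new step is to chain the moves across rules, on a problem where no attack defeats either rule.

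**Switched systems.** That switching can reverse the behavior of its components is familiar from Parrondo's paradox (Harmer and Abbott, 1999) and from switched systems (Liberzon, 2003; Benaïm et al., 2014). We borrow common Lyapunov functions and dwell times (Hespanha and Morse, 1999) from this literature, and a scaling argument from max-algebra (Butkovič, 2010).

***Notation:*** $\mathbf 1$ is the all-ones vector and $\mathbf 1_k$ is the $k$-th basis vector. Inequalities between vectors are coordinate-wise. We take $d\ge2$ and $1/\infty=0$.

## 2 Aggregation rules, informed adversary, and noise tolerance

There are $n\ge 2f+3$ workers, of which $f\ge1$ are Byzantine and $h=n-f$ are honest. The server aggregates their $n$ vectors into $U_t$ and sets
$$w_{t+1}=w_t-\eta_tU_t .$$
The step sizes are deterministic, with $0<\eta_t\le\frac12$ and $\sum_t\eta_t=\infty$.

### 2.1 Aggregation rules

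Given a norm, Krum (Blanchard et al., 2017) scores each input by the sum of its squared distances to the $h-2$ nearest other inputs. It returns an input of least score. The geometric median returns a minimizer of the sum of distances to the inputs. We write $\mathrm{Krum}_p$ and $\mathrm{GM}_p$ for the $\ell_p$ versions. Ties are broken arbitrarily.

The *coordinate-wise rules* are the coordinate-wise median and trimmed mean (Yin et al., 2018) and, for $n\ge4f+3$, Bulyan (El Mhamdi et al., 2018). Bulyan selects $n-2f$ inputs and, in each coordinate, averages the $n-4f$ selected values closest to their median. Note that $\mathrm{GM}_1$ is a coordinate-wise median.

A *box rule* is one whose output lies, in each coordinate, between the smallest and largest input. Krum and the coordinate-wise rules are box rules. So is $\mathrm{GM}_p$ for $p<\infty$, because clipping an outside point to this box strictly reduces every distance.

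**Definition 1.** A rule is *$K$-resilient* in a norm if, whenever $h$ inputs lie within distance $r$ of a point $c$, the output lies within distance $Kr$ of $c$.

Bounds of the following kind are standard (see Minsker, 2015; Cambus et al., 2026).

**Lemma 1.** In the norm used to define it, Krum is $K$-resilient with $K=1+2\sqrt{(h-2)/(h-f-1)}$, and the geometric median with $K=2h/(h-f)$. The coordinate-wise rules are $3h$-resilient in every $\ell_p$.

*Proof.* See Appendix A.1.

Below, $K$ is the largest of these constants among the rules in use.

### 2.2 Informed adversary

The server draws its rule independently at each iteration from a fixed distribution. The adversary knows this distribution, the whole past, and the current honest vectors. In the *secret* model, which is that of MixTailor, the rule is drawn after all vectors are submitted. In the *announced* model, the adversary sees the draw first.

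### 2.3 Problems and tolerance

We place the minimizer of the objective $F$ at the origin. Honest worker $i$ sends $V_i(w)$.

**Assumption 1 (noise level $\delta$).** For all $w$, $t$, $p\in[1,\infty]$ and honest $i$,
$$\|w-\eta_t\nabla F(w)\|_p\le(1-\eta_t)\|w\|_p,\qquad \|V_i(w)-\nabla F(w)\|_p\le\delta\|w\|_p .$$

For example, this holds if $F$ is separable with curvatures in $[1,L]$, $\eta_t\le1/L$, and the noise in coordinate $k$ is at most $\delta|w_k|$.

**Definition 2.** The *tolerance* of a server strategy is the supremum of those $\delta\le\frac14$ for which $w_t\to0$ almost surely, for every initial point, every attack, and every problem and step sizes $\eta_t\to0$ satisfying Assumption 1.

All our attacks use a single problem $Q_\delta$, in which every honest vector is parallel to the true gradient:
$$F(w)=\tfrac12\|w\|_2^2,\qquad V_i(w)=(1+\delta\xi_i)w,\qquad \xi_i\in\{-1,1\}.$$
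In the *non-iid* version, half of the honest workers always have each sign. In the *iid* version, the signs are fresh fair coins.

An iteration is *balanced* if the two signs occur equally often. Its probability is $\beta=1$ in the non-iid version and $\beta=\binom{h}{h/2}2^{-h}$ in the iid version.

Throughout, $0<\delta\le\frac14$. For the attacks, and hence for upper bounds on tolerance, we assume that $h$ is even and $h\ge10$. This includes MixTailor's configuration $n=12$, $f=2$. We say that the adversary *forces divergence* if it makes $\|w_t\|_2\to\infty$ almost surely from every $w_0\ne0$.

## 3 A chained attack on mixed aggregation

Define
$$s(w)=\|w\|_\infty,\qquad m(w)=\|w\|_1/d .$$
For every $p$,
$$\|w\|_p\ge\max\{s(w),\,d^{1/p}m(w)\}.\tag{1}$$

Informally, an $\ell_p$ rule admits errors of $\ell_p$ norm about $\delta\|w\|_p$. The adversary can spend this allowance on one coordinate, raising $s$ at rate $\delta d^{1/p}m$. It can instead spread the allowance evenly, raising $m$ at rate $\delta d^{-1/p}s$. For one rule, the powers of $d$ cancel around this cycle. With two exponents $p<q$, they multiply to $d^{1/p-1/q}$. Accordingly, let
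$$\gamma=\tfrac12\left(\tfrac1p-\tfrac1q\right).$$

**Theorem 1.** Consider a finite pool, drawn with fixed positive probabilities. It may contain Krum rules with exponents in $[1,\infty]$, geometric medians with exponents in $(1,\infty)$, and coordinate-wise rules. Let $p<q$ be the smallest and largest exponents among the first two types.

1. Each rule alone has tolerance at least $\min\{\frac14,\frac1K\}$, independently of $d$.
2. The mixture has tolerance $\Theta(d^{-\gamma})$ in both the secret and announced models. The constants depend on $n$, $f$ and the pool, but not on $d$.

Moreover, consider any mixture of box rules in which $\mathrm{Krum}_p$ and $\mathrm{Krum}_q$ each have probability at least $\alpha$. The adversary forces divergence on $Q_\delta$ in the secret model whenever
$$\delta\ge\frac{12}{\alpha\beta}\,d^{-\gamma}\qquad\text{and}\qquad\limsup_t\eta_t\le\frac{\alpha\beta}{15}.\tag{2}$$

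*Proof.* See Appendix A.5.

**Remark 1.** A server that draws one rule at the start, announces it and keeps it has constant tolerance. The loss comes from redrawing.

## 4 Theoretical guarantees

### 4.1 The value of secrecy

Let the exponent $P$ have any distribution on $[1,\infty]$. Define
$$A_a=\mathbb E[d^{1/P}],\qquad B_a=\mathbb E[d^{-1/P}],\qquad \Gamma_a=\sqrt{A_aB_a},$$
$$A_s=\sup_p\Pr(P\le p)\,d^{1/p},\qquad B_s=\sup_p\Pr(P\ge p)\,d^{-1/p},\qquad\Gamma_s=\sqrt{A_sB_s}.$$
Thus $A_s$ and $B_s$ are the weak-$L^1$ quasi-norms of $d^{1/P}$ and $d^{-1/P}$. Let $\delta_a$ and $\delta_s$ denote the tolerances in the announced and secret models.

**Theorem 2.** For the mixture $\mathrm{Krum}_P$,
$$\frac1{2K\Gamma_a}\le\delta_a\le\frac{10}{\Gamma_a},\qquad\qquad \frac1{4fK\Gamma_s}\le\delta_s\le\frac{10}{\Gamma_s}.$$
For the mixture $\mathrm{GM}_P$, with $P$ supported in a compact interval $I\subset(1,\infty)$, both tolerances are $\Theta(1/\Gamma_a)$. Here the constants depend only on $n$, $f$ and $I$.

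*Proof.* See Appendix A.5.

Secrecy thus gains only a constant factor for geometric medians. For Krum it can gain more, because Krum rejects an oversized perturbation, so the adversary must guess the allowance.

**Corollary 1.** Fix $n$ and $f$, and consider $\mathrm{Krum}_P$.

1. If $P$ takes $M\le\infty$ values, then $\delta_s/\delta_a=O(\min\{M,\log d\})$. This order is attained.
2. If $P$ is uniform on the interval $[1,16]$, both tolerances are $\Theta(d^{-15/32}\log d)$.

*Proof.* See Appendix A.6.

### 4.2 Arbitrary norms

For norms $N_1,\dots,N_M$ on $\mathbb R^d$, define the *distortion radius* $D$ as the infimum of those $\lambda$ for which there are a norm $\Phi$ and scalars $a_j>0$ with
$$a_jN_j\le\Phi\le\lambda\,a_jN_j\qquad\text{for all }j.$$

**Theorem 3.** Run Krum on $Q_\delta$ with a norm drawn uniformly from $N_1,\dots,N_M$ at each iteration, and let $\eta_t\to0$.

1. If $\delta<1/(KD)$, then $w_t\to0$ under every attack, even in the announced model.
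2. If $\delta\ge1152M/(\beta D)$, the adversary forces divergence, even in the secret model.

*Proof.* See Appendix A.7.

A single norm has $D=1$. For fixed $n$, $f$ and $M$, mixing therefore costs a factor $\Theta(D)$ on this problem.

### 4.3 Slow switching

**Proposition 1.** Let the server alternate between $\mathrm{Krum}_p$ and $\mathrm{Krum}_q$, $p<q$, in blocks known to the adversary. Suppose that $\eta_t\to0$ and that the sum of the step sizes in a block tends to $\tau\in(0,\infty)$.

1. If $(1-K\delta)\tau>\gamma\log d$, then $w_t\to0$ under Assumption 1, for every attack.
2. If $\frac{\delta\tau}{4}d^\gamma>e^{(1+\delta)\tau}$, the adversary forces divergence on non-iid $Q_\delta$.

*Proof.* See Appendix A.8.

For fixed $\delta<1/K$ and large $d$, the supremum of unsafe holding times therefore lies between $\frac{\gamma\log d}{1+\delta}$ and $\frac{\gamma\log d}{1-K\delta}$.

**Remark 2.** A second repair, in the spirit of Bulyan, allows a fresh draw at every iteration. Clip each output coordinate to the interval between the $(f+1)$-th smallest and $(f+1)$-th largest inputs. This interval lies within the honest range, so every clipped rule is $h$-resilient in $\ell_2$. By Lemma 2 below, any mixture then has tolerance at least $1/h$. A coordinate-wise safeguard thus works when applied after every rule, although adding one to the pool does not.

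## 5 Numerical illustration

The table evaluates our bounds on $Q_\delta$ with $d=10^8$. We use MixTailor's $n=12$, $f=2$ and learning rate $0.001$, without momentum. Rules are drawn uniformly. The entries follow from (2) and Appendix A.1 and are not experimental results.

| Server strategy | Data | Proven behavior for $\delta\le0.25$ |
|---|---|---|
| Any one rule of Lemma 1 | either | converges under every attack |
| Secret mix of $\mathrm{Krum}_1$ and $\mathrm{Krum}_{16}$ | non-iid | divergence for $\delta\ge0.0043$ |
| The same mix | iid | divergence for $\delta\ge0.018$ |
| Secret mix of any 64 box rules including these two | non-iid | divergence for $\delta\ge0.14$ |

## 6 Conclusions and future work

Differences between the rules in a pool can be exploited across iterations. On the problems studied here, randomizing the exponent costs a polynomial factor in the dimension. For Krum, hiding the draw recovers at most a logarithmic factor.

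Our attacks rely on noise whose shape follows the current error. We do not claim that they transfer to neural networks, and testing this is a natural next step. It is also open whether the factor $f$ in Theorem 2 is necessary, and what the right dependence on $M$ is in Theorem 3.

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.
- G. Bareilles, W. Bouaziz, J. Fageot, E. M. El Mhamdi. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.
- M. Benaïm, S. Le Borgne, F. Malrieu, P.-A. Zitt. On the stability of planar randomly switched systems. *Ann. Appl. Probab.*, 2014.
- P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- P. Butkovič. *Max-linear Systems: Theory and Algorithms*. Springer, 2010.
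- M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- H. Dbouk, N. Shanbhag. Adversarial vulnerability of randomized ensembles. *ICML*, 2022.
- E. M. El Mhamdi, R. Guerraoui, S. Rouault. The hidden vulnerability of distributed learning in Byzantium. *ICML*, 2018.
- M. Fang, X. Cao, J. Jia, N. Gong. Local model poisoning attacks to Byzantine-robust federated learning. *USENIX Security*, 2020.
- G. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.
- J. Hespanha, A. S. Morse. Stability of switched systems with average dwell-time. *CDC*, 1999.
- D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
- J. Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Math. J.*, 1963.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
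- S. Nabavirazavi, R. Taheri, S. S. Iyengar. Enhancing federated learning robustness through randomization and mixture. *Future Gener. Comput. Syst.*, 2024.
- A. Ramezani-Kebrya, I. Tabrizian, F. Faghri, P. Popovski. MixTailor: Mixed gradient aggregation for robust learning against tailored attacks. *TMLR*, 2022.
- C. Xie, O. Koyejo, I. Gupta. Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation. *UAI*, 2020.
- W. Xie, T. Pethick, A. Ramezani-Kebrya, V. Cevher. Mixed Nash for robust federated learning. *TMLR*, 2024.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

## A Appendix

### A.1 Proof of Lemma 1 and convergence of single rules

Fix $h$ inputs within distance $r$ of $c$ and call them good. Let $\rho$ be the distance from the output to $c$.

*Krum.* Every good input has score at most $4(h-2)r^2$. If $\rho>r$, the selected input is not good, so at least $h-2-(f-1)$ of its neighbors are good. Hence $(h-f-1)(\rho-r)^2\le4(h-2)r^2$.

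*Geometric median.* Moving from $c$ to the output increases the distance to each good input by at least $\rho-2r$. It decreases each other distance by at most $\rho$. By minimality, $h(\rho-2r)\le f\rho$.

*Coordinate-wise rules.* Let $a_k$ be the largest deviation of a good input from $c$ in coordinate $k$. Then $\|a\|_p\le hr$. The median and trimmed mean deviate from $c_k$ by at most $a_k$. For Bulyan, at least $n-3f$ selected inputs are good, and they form a majority. The median of the selected values is therefore within $a_k$ of $c_k$, and the $n-4f$ closest values are within $2a_k$ of that median. The output deviates by at most $3a_k$. ∎

**Lemma 2.** Let $\Phi$ be a norm with $\Phi(w-\eta_t\nabla F(w))\le(1-\eta_t)\Phi(w)$ for all $w,t$. Suppose that, for some $\theta<1$,
$$\mathbb E[\Phi(U_t-\nabla F(w_t))\mid\text{past}]\le\theta\,\Phi(w_t)\qquad\text{for all }t.$$
Then $w_t\to0$ almost surely.

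*Proof.* By the triangle inequality, $\mathbb E[\Phi(w_{t+1})\mid\text{past}]\le(1-(1-\theta)\eta_t)\Phi(w_t)$. So $\Phi(w_t)$ is a nonnegative supermartingale whose mean tends to zero. It converges almost surely, and the limit is zero by Fatou's lemma. ∎

For a single rule that is $K$-resilient in $\ell_p$, take $\Phi=\|\cdot\|_p$ and $\theta=K\delta$. This proves Theorem 1(1).

On $Q_\delta$ we have $a_k=\delta|w_k|$, so the coordinate-wise rules satisfy the lemma with $\theta=3\delta$. For $n=12$ and $f=2$, Krum has $K<3.14$ and the geometric median has $K=2.5$. This gives the first row of the table in Section 5.

### A.2 Convergence of mixtures

We use the norm inequalities
$$\|x\|_{p'}\le\|x\|_p\le d^{1/p-1/p'}\|x\|_{p'}\qquad(p\le p').\tag{3}$$

**Lemma 3.** Suppose that the drawn rule is $K$-resilient in $\ell_P$. Then $\delta_a\ge1/(2K\Gamma_a)$. If the rule is $\mathrm{Krum}_P$, then also $\delta_s\ge1/(4fK\Gamma_s)$.

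*Proof.* **Announced model.** Write $A=A_a$ and $B=B_a$, and define the norms
$$\Phi_+(x)=\mathbb E\|x\|_P,\qquad\Phi_-(x)=\mathbb E\big[d^{-1/P}\|x\|_P\big],\qquad\Phi=\sqrt B\,\Phi_++\sqrt A\,\Phi_- .$$
Both inequalities of Assumption 1 carry over to $\Phi$.

Condition on the past, and let $e=U_t-\nabla F(w)$ with $w=w_t$. Resilience gives $\|e\|_P\le K\delta\|w\|_P$. By (3), for each fixed $p$ we have $\|e\|_p\le(1+d^{1/p-1/P})\|e\|_P$. Hence
$$\mathbb E\|e\|_p\le K\delta\big(\Phi_+(w)+d^{1/p}\Phi_-(w)\big).$$
Integrate over $p$ against the law of $P$, first with weight $1$ and then with weight $d^{-1/p}$:
$$\mathbb E\,\Phi_+(e)\le K\delta\big(\Phi_+(w)+A\Phi_-(w)\big),\qquad \mathbb E\,\Phi_-(e)\le K\delta\big(B\Phi_+(w)+\Phi_-(w)\big).\tag{4}$$
Adding these with weights $\sqrt B$ and $\sqrt A$ gives
$$\mathbb E\,\Phi(e)\le K\delta(1+\Gamma_a)\Phi(w).$$
By Cauchy–Schwarz, $\Gamma_a\ge1$. So Lemma 2 applies when $\delta<1/(2K\Gamma_a)$.

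**Secret model.** Now take $A=A_s$, $B=B_s$ and
$$\Phi_+(x)=\sup_p\Pr(P\le p)\|x\|_p,\qquad\Phi_-(x)=\sup_p\Pr(P\ge p)\,d^{-1/p}\|x\|_p ,$$
with $\Phi$ defined as before. Assumption 1 again carries over.

Condition also on the submitted vectors, which are independent of $P$. For a Byzantine vector $\nabla F(w)+e$, define the closed set
$$T=\{p\in[1,\infty]:\|e\|_p\le K\delta\|w\|_p\}.$$
By resilience, this vector can be selected only if $P\in T$.

Fix $p$. If $T\cap[1,p]$ is nonempty, let $p'$ be its maximum. By (3),
$$\Pr(P\in T\cap[1,p])\,\|e\|_p\le\Pr(P\le p')\,\|e\|_{p'}\le K\delta\,\Phi_+(w).$$
If $T\cap[p,\infty]$ is nonempty, let $p''$ be its minimum. Again by (3),
$$\Pr(P\in T\cap[p,\infty])\,\|e\|_p\le\Pr(P\ge p'')\,d^{1/p-1/p''}\|e\|_{p''}\le K\delta\,d^{1/p}\Phi_-(w).$$
An empty set contributes zero. Therefore
$$\Pr(P\in T)\,\|e\|_p\le K\delta\big(\Phi_+(w)+d^{1/p}\Phi_-(w)\big).$$

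Multiply by $\Pr(P\le p)$ or by $\Pr(P\ge p)d^{-1/p}$, and take suprema over $p$. This gives (4) with $\Pr(P\in T)\Phi_\pm(e)$ on the left. Hence
$$\Pr(P\in T)\,\Phi(e)\le K\delta(1+\Gamma_s)\Phi(w).$$

Krum returns either an honest vector, whose error has $\Phi$-norm at most $\delta\Phi(w)$, or one of the $f$ Byzantine vectors. So the hypothesis of Lemma 2 holds with $\theta=\delta\big(1+fK(1+\Gamma_s)\big)$, provided this is less than $1$. Evaluating both suprema at a median of $P$ shows $\Gamma_s\ge\frac12$. Since $K\ge3$, we get $\theta\le4fK\Gamma_s\delta$. ∎

### A.3 The two moves

We now work on $Q_\delta$ at a point $w\neq0$.

**Lemma 4.** Run Krum in any norm $N$. Let one Byzantine worker send $b=w-e$, and let the other $f-1$ send $(1-h\delta)w$. Then Krum returns an honest vector or $b$. If the iteration is balanced and $N(e)\le\frac\delta4N(w)$, it returns $b$.

*Proof.* Let $r=\delta N(w)$. Each of the other $f-1$ Byzantine inputs has at least $h-f-1\ge2$ honest neighbors, all at distance at least $(h-1)r$. Its score exceeds $4(h-2)r^2$, which bounds every honest score. This proves the first claim.

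Under the further hypotheses, $b$ is within $5r/4$ of every honest vector. So its score is at most $\frac{25}{16}(h-2)r^2$.

An honest vector has $h/2-1$ duplicates. It is at distance at least $3r/4$ from $b$ and at least $2r$ from all remaining inputs. So its score is at least $\big(\frac9{16}+4(\frac h2-2)\big)r^2$.

The second bound exceeds the first by $(7h-69)r^2/16>0$. ∎

For the geometric median we use the standard smoothness bound for $\ell_p$ (Lindenstrauss, 1963). For $1<p<\infty$, unit vectors $x,y$ and $t\ge0$,
$$\tfrac12\big(\|x+ty\|_p+\|x-ty\|_p\big)\le1+\rho_p(t),\qquad\rho_p(t)=\begin{cases}t^p/p,&p\le2,\\(p-1)t^2/2,&p\ge2.\end{cases}$$
Let $c_p=\max_{0\le t\le1}\big(t-\frac hf\rho_p(t)\big)$. This is bounded below by a positive constant on every compact subset of $(1,\infty)$.

**Lemma 5.** Let $1<p<\infty$, $r=\delta\|w\|_p$ and $\|v\|_p=1$. Let $u$ have dual norm $1$ with $\langle u,v\rangle=1$. Suppose that the iteration is balanced and all Byzantine workers send $w-Rv$, where $R\ge r$. Then the output $U$ of $\mathrm{GM}_p$ satisfies $\langle u,w-U\rangle\ge c_pr$.

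*Proof.* The vector $e=w-U$ minimizes
$$\Psi(e)=\tfrac h2\big(\|e+\delta w\|_p+\|e-\delta w\|_p\big)+f\|Rv-e\|_p .$$
By the triangle inequality and duality, $\Psi(e)\ge hr+f(R-\langle u,e\rangle)$. For $t\in[0,1]$, the smoothness bound gives $\Psi(trv)\le hr(1+\rho_p(t))+f(R-tr)$. The claim follows from $\Psi(e)\le\Psi(trv)$. ∎

Reflecting coordinates preserves the $\ell_p$ norms and the box property, so assume $w\ge0$. In the moves below, every Byzantine vector is at most $w$. The output of any box rule then satisfies $Y:=(1+\delta)w-U\ge0$, and
$$w_{t+1}=\lambda_tw_t+\eta_tY_t,\qquad\lambda_t=1-(1+\delta)\eta_t\in(0,1).\tag{5}$$
In particular, the iterates remain nonnegative and nonzero.

Let $k$ index a largest coordinate of $w$. We say that

- a *spike move* has gain $Z$ if $Y_k\ge Z\,m(w)$;
- a *flat move* has gain $Z$ if $\|Y\|_1/d\ge Z\,s(w)$.

Gain zero is always valid. In balanced iterations we obtain the following gains, using $Y\ge w-U$.

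**Against Krum.** Choose a parameter $p_0$, and apply Lemma 4 and (1).

- The choice $e=\frac\delta4d^{1/p_0}m(w)\mathbf 1_k$ is a spike move. It has gain $\frac\delta4d^{1/p_0}$ against every $\mathrm{Krum}_p$ with $p\le p_0$.
- The choice $e=\frac\delta4d^{-1/p_0}s(w)\mathbf 1$ is a flat move. It has gain $\frac\delta4d^{-1/p_0}$ against every $\mathrm{Krum}_p$ with $p\ge p_0$.

**Against $\mathrm{GM}_p$.** Apply Lemma 5 and (1). These messages do not depend on $p$.

- Sending $w-\|w\|_1\mathbf 1_k$ is a spike move with gain $c_p\delta d^{1/p}$. Here $u=v=\mathbf 1_k$.
- Sending $w-\|w\|_1\mathbf 1$ is a flat move with gain $c_p\delta d^{-1/p}$. Here $v=d^{-1/p}\mathbf 1$ and $u=d^{1/p-1}\mathbf 1$.

### A.4 Chaining the moves

**Lemma 6.** Suppose that the adversary has a spike move with gain $Z^+$ and a flat move with gain $Z^-$. Suppose that these gains are fixed, bounded, nonnegative functions of the current signs and rule, with positive means. Put
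$$G=\sqrt{\mathbb EZ^+\,\mathbb EZ^-},\qquad\rho=\sqrt{\mathbb EZ^-/\mathbb EZ^+},\qquad\bar\eta=\limsup_t\eta_t,$$
and let $\bar z$ bound both $\rho Z^+$ and $Z^-/\rho$. The adversary forces divergence if
$$\Big(1-\frac{\bar\eta\bar z}2\Big)G>\frac{2(1+\delta)}{1-(1+\delta)\bar\eta}.\tag{6}$$
In particular, $G>\frac52$ suffices when $\eta_t\to0$.

*Proof.* Write $s_t=s(w_t)$ and $m_t=m(w_t)$. If $m_t\ge\rho s_t$, play the spike move and set $Z_t=\rho Z^+$. By (5),
$$s_{t+1}\ge\lambda_ts_t+\eta_tZ^+m_t\ge\lambda_ts_t(1+\eta_tZ_t),\qquad m_{t+1}\ge\lambda_tm_t .$$
Otherwise play the flat move and set $Z_t=Z^-/\rho$. The same inequalities then hold with $s$ and $m$ exchanged and $Z^-$ in place of $Z^+$.

The choice of move depends only on the past. So $0\le Z_t\le\bar z$ and $\mathbb E[Z_t\mid\text{past}]=G$. Using $\log(1+x)\ge x-x^2/2$ and $\log\lambda\ge-(1-\lambda)/\lambda$, we get
$$\log\frac{s_{t+1}m_{t+1}}{s_tm_t}\ge\eta_t\left[\Big(1-\frac{\eta_t\bar z}2\Big)Z_t-\frac{2(1+\delta)}{\lambda_t}\right].$$

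Let $H_t=\sum_{j\le t}\eta_j$. Then $\sum_t\eta_t^2/H_t^2\le\sum_t\eta_t/H_t^2<\infty$. Hence the martingale $\sum_t\eta_t(Z_t-G)/H_t$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $H_T^{-1}\sum_{t\le T}\eta_tZ_t\to G$ almost surely.

Summing the displayed inequality and using (6) gives $\liminf_T H_T^{-1}\log(s_{T+1}m_{T+1})>0$. Since $s_tm_t\le\|w_t\|_2^2$, the iterates diverge. ∎

### A.5 Proofs of Theorems 1 and 2

**Theorem 1.** Part 1 was proved in Appendix A.1.

For the lower bound in part 2, assign the exponent $p$ to each coordinate-wise rule. Then $p\le P\le q$, so $\Gamma_a\le d^\gamma$. Lemma 3 gives $\delta_s\ge\delta_a\ge d^{-\gamma}/(2K)$.

For the upper bound, aim the spike move at a rule of exponent $p$ and the flat move at a rule of exponent $q$. Count gain zero unless the iteration is balanced and the targeted rule is drawn. By Appendix A.3, $\mathbb EZ^+\ge c\delta d^{1/p}$ and $\mathbb EZ^-\ge c\delta d^{-1/q}$, where $c>0$ does not depend on $d$ or $\delta$. Neither move uses the draw. Lemma 6 gives $\delta_s\le\frac5{2c}d^{-\gamma}$.

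For the final statement, let $E_p$ be the event that the iteration is balanced and $\mathrm{Krum}_p$ is drawn. Define $E_q$ likewise. Both events have probability at least $\alpha\beta$. Put $\mu=\frac12(\frac1p+\frac1q)$. By (2), the Krum gains are at least
$$Z^+=\frac{3d^{\mu}}{\Pr(E_p)}\,1_{E_p},\qquad Z^-=\frac{3d^{-\mu}}{\Pr(E_q)}\,1_{E_q},$$
so these are valid gains too. They give $G=3$ and $\rho=d^{-\mu}$, and we may take $\bar z=3/(\alpha\beta)$.

Since $\bar\eta\le\alpha\beta/15\le1/30$, the left side of (6) is at least $2.7$. The right side is at most $60/23<2.61$. ∎

**Theorem 2.** The lower bounds follow from Lemma 3 and $\delta_s\ge\delta_a$. For the upper bounds, apply Lemma 6 to non-iid $Q_\delta$.

- For announced Krum, use $p_0=P$ in both moves. Then $G=\delta\Gamma_a/4$.
- For secret Krum, use two fixed parameters that nearly attain the suprema $A_s$ and $B_s$. Then $G$ is arbitrarily close to $\delta\Gamma_s/4$.
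- For geometric medians, the moves do not use $P$. They give $G\ge\delta\Gamma_a\inf_{p\in I}c_p$.

In each case, $G>\frac52$ forces divergence. If the resulting bound on the tolerance is at least $\frac14$, it holds by definition. ∎

### A.6 Proof of Corollary 1

By Theorem 2, $\delta_s/\delta_a=\Theta(\Gamma_a/\Gamma_s)$. Let $X=d^{1/P}\in[1,d]$, so that $A_s=\sup_xx\Pr(X\ge x)\ge1$. Then
$$A_a=1+\int_1^d\Pr(X\ge x)\,dx\le(1+\log d)A_s .$$
Each atom of $X$ contributes at most $A_s$ to its mean, so also $A_a\le MA_s$. The same argument applied to $d/X$ bounds $B_a/B_s$. This proves the upper bound in part 1.

For tightness we use a two-sided version of the equal-revenue distribution from auction theory. Let $1\le J\le\frac12\log_2d$. For $j=\pm1,\dots,\pm J$, set $X=2^j\sqrt d$ with probability $2^{-|j|}/c$, where $c\in[1,2)$ normalizes. Then $A_a\ge J\sqrt d/c$ and $A_s\le2\sqrt d/c$. Since $d/X$ has the same law as $X$, we get $\Gamma_a/\Gamma_s\ge J/2$ with $M=2J$ values.

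For part 2, the density of $1/P$ is bounded above and below by positive constants on $[\frac1{16},1]$. Hence $A_a=O(d/\log d)$ and $B_a=O(d^{-1/16}/\log d)$. For large $d$, evaluating the suprema at $1/p=1-1/\log d$ and $1/p=\frac1{16}+1/\log d$ gives matching lower bounds on $A_s$ and $B_s$. Markov's inequality gives $\Gamma_s\le\Gamma_a$, so both are $\Theta(d^{15/32}/\log d)$. ∎

### A.7 Proof of Theorem 3

**Convergence.** Choose $\Phi$, $a_j$ and $\lambda$ as in the definition of $D$, with $K\lambda\delta<1$. The error $e$ of rule $j$ satisfies
$$\Phi(e)\le\lambda a_jN_j(e)\le K\lambda\delta\,a_jN_j(w)\le K\lambda\delta\,\Phi(w).$$
Since $\nabla F(w)=w$, Lemma 2 applies.

**A worst cycle.** Let $C_{jk}=\max_{x\ne0}N_j(x)/N_k(x)$ be the weight of the edge $k\to j$. Let $D'$ be the largest geometric mean of the weights on a simple cycle, loops included.

Let $a_k$ be the largest product of the normalized weights $C/D'$ along a walk starting at $k$, where the empty walk has product $1$. This maximum exists, because deleting a cycle from a walk does not decrease its product. Prepending an edge to a walk shows that $a_k\ge a_jC_{jk}/D'$.

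Replace each $N_k$ by $a_kN_k$. This changes neither Krum nor any cycle product, and now $N_j\le D'N_k$ for all $j,k$. Taking $\Phi=\max_jN_j$ shows that $D\le D'$. Moreover, every edge of an optimal cycle now has weight exactly $D'$.

Let $\sigma(j)$ be the successor of $j$ on this cycle. Let $W$ be the maximum of the norms on the cycle.

**The attack.** Put $\pi=\beta/M$. Wait until all remaining step sizes are at most $\pi/32$. Until then, all Byzantine workers send $w_t$, which keeps $w_t\ne0$. Divide the remaining iterations into deterministic phases, each with total step size in $[\frac14,\frac13]$.

Suppose that a phase starts at $x\ne0$. Make the following choices.

- Choose $j$ on the cycle with $N_j(x)=W(x)$.
- Choose a linear functional $\varphi\le N_j$ with $\varphi(x)=N_j(x)$.
- Choose $v$ with $N_j(v)=1$ and $N_{\sigma(j)}(v)=D'$, signed so that $\varphi(v)\ge0$.

Throughout the phase, use the messages of Lemma 4 with $e=\frac\delta8W(x)v$.

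Whichever norm is drawn, Krum returns an honest vector or $w_t-e$. So each step multiplies $w_t$ by a scalar in $[1-\frac54\eta_t,1]$, and may add $\eta_te$. Any product of these scalars within the phase is at least $1-\frac5{12}>\frac12$. By induction, $w_t=y_tx+z_tv$ with $\frac12\le y_t\le1$ and $z_t\ge0$. Therefore
$$W(w_t)\ge N_j(w_t)\ge\varphi(w_t)\ge\tfrac12W(x).\tag{7}$$
In particular $N_j(e)\le\frac\delta4N_j(w_t)$. By Lemma 4, the vector $\eta_te$ is added whenever the iteration is balanced and norm $j$ is drawn.

Let $S$ be the total step size of those iterations in the phase. Conditionally on the start of the phase, $\mathbb ES\ge\pi/4$ and $\operatorname{Var}S\le\frac\pi{32}\mathbb ES$. By Chebyshev's inequality, $S\ge\pi/8$ with probability at least $\frac12$.

On that event, the final coefficient of $v$ is at least $\frac12\cdot\frac\delta8W(x)\cdot\frac\pi8$. The endpoint $x'$ then satisfies
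$$W(x')\ge N_{\sigma(j)}(x')\ge\Big(\frac{\delta\pi D'}{128}-1\Big)W(x)\ge8W(x).$$

So each phase raises $\log_2W$ by at least $3$ with conditional probability at least $\frac12$. By (7), a phase never lowers it by more than $1$. By the strong law for bounded martingale differences, the successful phases have lower density at least $\frac12$ almost surely. Hence $W\to\infty$ along the phase endpoints, and (7) extends this to all iterations. ∎

### A.8 Proof of Proposition 1

For part 1, resilience shows that a block of $\mathrm{Krum}_p$ multiplies $\|w\|_p$ by at most $e^{-(1-K\delta)\tau+o(1)}$. The same holds for $\mathrm{Krum}_q$ and $\|w\|_q$. By (3), a pair of blocks multiplies $\|w\|_p$ by at most
$$d^{2\gamma}e^{-2(1-K\delta)\tau+o(1)}.$$
This factor is eventually bounded by a constant less than $1$. Within a pair, the norm grows by at most $d^{2\gamma}$. Hence $w_t\to0$.

For part 2, play the spike move with $p_0=p$ in each $\mathrm{Krum}_p$ block. Play the flat move with $p_0=q$ in each $\mathrm{Krum}_q$ block. In a block of the first kind, (5) gives
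$$s_{t+1}\ge\lambda_ts_t+\eta_t\tfrac\delta4d^{1/p}m_t,\qquad m_{t+1}\ge\lambda_tm_t .$$
The product of the $\lambda_t$ over a block tends to $e^{-(1+\delta)\tau}$. Unrolling the recursion gives
$$s_{\rm end}\ge(1-o(1))\,\tfrac{\delta\tau}4\,e^{-(1+\delta)\tau}\,d^{1/p}\,m_{\rm start}.$$
The next block gives the same bound with $s$ and $m$ exchanged and $d^{-1/q}$ in place of $d^{1/p}$. So each pair of blocks multiplies $m$ by at least
$$(1-o(1))\Big(\tfrac{\delta\tau}4\,d^\gamma e^{-(1+\delta)\tau}\Big)^2,$$
which eventually exceeds a constant greater than $1$. Within a pair, $m$ shrinks by at most a bounded factor. Hence $m(w_t)\to\infty$. ∎
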